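# Limits to Sharpening the Stability Condition for Generalized and Doubly-Generalized LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, the stability bound on the threshold of generalized LDPC (GLDPC) and doubly-generalized LDPC (D-GLDPC) codes is computed from the weight-2 words of the component codes. This paper asks how much more can be obtained from the complete weight enumerators, or from any efficient computation. For GLDPC codes, the enumerators are shown to determine the threshold within a factor 2. For D-GLDPC codes, two ensembles with the same edge fractions and component enumerators are constructed. One meets the stability bound arbitrarily close to capacity, and the other has a threshold arbitrarily close to zero. When the component codes and edge fractions are the input, distinguishing these two behaviors is #P-hard. In contrast, the threshold can be approximated in randomized polynomial time for GLDPC codes, and for D-GLDPC codes whose stability bound is at most 1 and whose generalized variable nodes have minimum distance at least 3.

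## I. Introduction

In the graph of an LDPC code [1], the variable nodes (VNs) are repetition codes and the check nodes (CNs) are single parity-check (SPC) codes. Allowing arbitrary linear codes at the CNs gives GLDPC codes [2]. Allowing them at the VNs as well gives D-GLDPC codes [3].

For the binary erasure channel (BEC), Paolini, Fossorier and Chiani [4] derived a stability condition for these ensembles. In [5] they wrote it as a bound on the iterative decoding threshold:

$$q^*\le q_s:=P^{-1}(1/C).\tag{1}$$

The polynomial $P$ and the constant $C$ depend only on the weight-2 words of the VNs and CNs, respectively. Equality in (1) is called *derivative matching*. Three classes are distinguished in [4]: GLDPC codes, D-GLDPC codes whose generalized VNs all have $d_{\min}\ge3$ (here called *restricted*), and general D-GLDPC codes. In the first two, $q_s$ has a closed form.

The bound is easy to compute, but it does not reveal whether it is tight. The exact threshold is obtained from the EXIT functions, whose expressions involve ranks of exponentially many submatrices [6]. Later work averaged these functions over random component codes [7], extended (1) to several edge types [8], and related $P$ and $C$ to the ensemble weight distribution [9]. None of these works settles whether (1) can be sharpened into a reliable estimate of $q^*$.

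In this paper the question is answered for each of the three classes.

| Class | Component weight enumerators | Additive approximation of $q^*$ |
|---|---|---|
| GLDPC | fix $q^*$ within a factor 2 (Theorem 1) | randomized polynomial time (Theorem 2) |
| Restricted D-GLDPC | do not fix $q^*$ within any factor (Theorem 3) | randomized polynomial time if $q_s\le1$ (Theorem 2) |
| General D-GLDPC | do not fix $q^*$ within any factor (Theorem 3) | #P-hard for every fixed error below $1/2$ (Theorem 4) |

The negative results are worst-case statements about the asymptotic threshold. They use long component codes, and Theorem 4 also uses exponentially small edge fractions.

Several known ideas enter the proofs. Lemma 1 transfers the standard coupling and comparison inequalities of the random-cluster model [10] to linear codes. A related inequality, between weight enumerators and erasure entropy, is due to Samorodnitsky [11]. The constructions start from Shokrollahi's right-regular distributions [12]. Their generalized VNs imitate punctured bits, as used in [13], by hiding symbols in the manner of wiretap coding [14].

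## II. Definitions and Basic Notation

All component codes are binary and linear, have $d_{\min}\ge2$, and are decoded by MAP erasure correction. The edge fractions of the VN and CN types are $\lambda_i$ and $\rho_i$. A VN has a full-rank generator matrix $\mathbf G$. Its information bits are the *code bits* sent over the BEC, whose erasure probability is $q$. The design rate $R$ is one minus the ratio of parity equations to code bits.

Position $j$ of a code $S$ is *unresolved* by a set $E$ of erased positions if some codeword $c$ has $c_j=1$ and support in $E\cup\{j\}$. Let $g_S(x)$ be the probability of this event when $j$ is uniform and positions are erased independently with probability $x$. At a VN it is also required that $c=u\mathbf G$, with $u$ supported on the code bits erased by the channel.

Averaging over the edges gives $g(x)$ for the CNs and $f(y,q)$ for the VNs, where $x$ and $y$ are the incoming erasure probabilities. The EXIT functions of [4] are $1-g$ and $1-f$. Density evolution iterates $F(x,q)=f(g(x),q)$ from $x=1$. This map is nondecreasing in both arguments, and

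$$q^*=\sup\{q\in[0,1]:F(x,q)<x\text{ for all }x\in(0,1]\}.$$

If all component lengths are at most $n$, then $g$ is an average of probabilities of events on fewer than $n$ independent bits. Hence

$$g(0)=0,\qquad 0\le g'\le n,\qquad |g''|\le2n^2,\tag{2}$$

and the same holds for $f$ as a function of $y$.

The quantities in (1) are [5]

$$C=g'(0)=\sum_i\frac{2\rho_iA_2^{(i)}}{n_i},\qquad P(q)=\frac{\partial f}{\partial y}(0,q)=\sum_i\frac{2\lambda_i}{n_i}\sum_tA^{(i)}_{2,t}\,q^t .$$

Here $A_2$ counts the weight-2 words, and $A_{2,t}$ counts those of input weight $t$. We set $q_s=\infty$ if $CP\equiv0$. For GLDPC and restricted D-GLDPC codes, $q_s=1/(\lambda_2^{(\rm r)}C)$, where $\lambda_2^{(\rm r)}$ is the edge fraction of the length-2 repetition VNs.

Let $S^{(r)}$ be the code obtained by repeating each position of $S$ exactly $r$ times. With $W$ denoting the weight enumerator,

$$W_{S^{(r)}}(z)=W_S(z^r),\qquad g_{S^{(r)}}(x)=x^{r-1}g_S(x^r).\tag{3}$$

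As the input of an algorithm, an ensemble is a list of generator matrices and of rational edge fractions written in binary. Both $P$ and $C$ are then computable in polynomial time.

## III. Weight Enumerators and EXIT Functions

The weight enumerator determines the slope of $g_S$ at the origin. The next lemma shows that it also confines the whole curve.

**Lemma 1.** *Let $S$ have length $n$ and weight enumerator $W$, and put $\gamma_S(\theta)=(1+\theta)W'(\theta)/(nW(\theta))$. For $0\le\theta\le1$,*

$$g_S(\theta)\le\gamma_S(\theta)\le g_S\!\left(\frac{2\theta}{1+\theta}\right).$$

*Proof.* By continuity, assume $0<\theta<1$. Draw $c\in S$ with probability $\theta^{|c|}/W(\theta)$. Form $E$ by adding each other position to the support of $c$ independently with probability $\theta$. Every pair $(c,E)$ with $c$ supported in $E$ then has probability $\theta^{|E|}(1-\theta)^{n-|E|}/W(\theta)$. In particular, given $E$, the word $c$ is uniform in the subcode supported in $E$.

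Let $U_j$ be the event that $j$ is unresolved by $E$. It is increasing and depends only on $E\setminus\{j\}$. Adding $j$ to this set doubles the subcode if $U_j$ occurs, and leaves it unchanged otherwise. The conditional probability of $j\in E$, given $E\setminus\{j\}$, is therefore $2\theta/(1+\theta)$ on $U_j$ and $\theta$ off $U_j$.

It follows that $\Pr(c_j=1)=\Pr(U_j)\,\theta/(1+\theta)$. The mean weight of $c$ is $\theta W'/W$, so $\gamma_S(\theta)=\frac1n\sum_j\Pr(U_j)$.

Now reveal $E$ one position at a time. Each conditional erasure probability is an average of the two values above. Thus $E$ can be coupled to contain an i.i.d. set of density $\theta$ and to be contained in one of density $2\theta/(1+\theta)$. Since $U_j$ is increasing, both inequalities follow. ∎

The curve is not determined exactly, as a classical pair of codes [15] shows.

**Example 1.** Let $T_1$ be generated by $110000$, $101000$, $111111$, and $T_2$ by $110000$, $001100$, $000011$. Both have enumerator $(1+z^2)^3$, and $g_{T_2}(x)=x$. The code $T_1$ is a length-4 SPC code with its last bit repeated three times, so

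$$g_{T_1}(x)=\tfrac12\big[1-(1-x)^2(1-x^3)\big]+\tfrac12x^2\big[1-(1-x)^3\big]=x-\tfrac12x^2(1-x)^2(1-2x).$$

By (3), the $(12,3)$ codes $S_i=T_i^{(2)}$ both have enumerator $(1+z^4)^3$, while

$$g_{S_1}(1/2)=\frac{247}{2048}<\frac18=g_{S_2}(1/2).$$

## IV. Threshold Estimates for GLDPC and Restricted D-GLDPC Codes

For GLDPC codes, $f(y,q)=q\lambda(y)$, where $\lambda$ is the usual VN degree distribution. Let $\gamma=\sum_i\rho_i\gamma_{S_i}$, the sum being over the CN types, and define

$$q_W=\min\Big\{1,\ \inf_{0<\theta\le1}\frac{\theta}{\lambda(\gamma(\theta))}\Big\}.$$

Since $\gamma'(0)=C$, the ratio tends to $q_s$ as $\theta\to0$.

**Theorem 1.** *Every GLDPC ensemble satisfies $q_W\le q^*\le2q_W$.*

*Proof.* We have $q^*=\min\{1,\inf_x x/\lambda(g(x))\}$. The first inequality of Lemma 1 gives $q_W\le q^*$. For $x=2\theta/(1+\theta)$, the second gives $x/\lambda(g(x))\le2\theta/\lambda(\gamma(\theta))$. ∎

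With access to the generator matrices, any accuracy can be reached.

**Theorem 2.** *Consider GLDPC ensembles, and restricted D-GLDPC ensembles with $q_s\le1$. There is a randomized algorithm which, with probability at least $2/3$, returns $q^*$ within additive error $\delta$. Its running time is polynomial in the input size and in $1/\delta$.*

*Proof.* Let $n$ be the largest component length, and assume that $1/\delta$ is an integer. For $q\ge\delta$,

$$f(y,q-\delta)\le(1-\delta/n^2)\,f(y,q).\tag{4}$$

For GLDPC codes this follows from linearity in $q$. In the restricted case, $\lambda_2^{(\rm r)}\ge1/C\ge1/n$. The length-2 repetition VNs alone then lower $f$ by at least $\delta y/n$, while $f(y,q)\le ny$.

Put $M(q)=\sup_{0<x\le1}F(x,q)/x$ and $\xi=\delta/(2n^2)$. By (2), $|\partial_x^2F|\le4n^4$, so $F(x,q)/x=\int_0^1\partial_xF(tx,q)\,dt$ is $2n^4$-Lipschitz. To find $M(q)$ within $\xi$, it suffices to find $F$ within $\xi/(2T)$ at the points $x=1/T,2/T,\dots,1$, where $T=\lceil4n^4/\xi\rceil$.

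Each value of $F$ is the probability that one decoding iteration outputs an erasure. This event can be sampled using Gaussian elimination. By Hoeffding's inequality, polynomially many samples give estimates $\widehat M(q)$ within $\xi$ for all $q\in\{0,\delta,\dots,1\}$, with probability at least $2/3$.

Output the largest grid point $\hat q$ with $\widehat M(\hat q)\le1+\xi$. It exists because $M(0)=0$. If $\hat q>0$, then (4) gives $M(\hat q-\delta)\le(1-2\xi)(1+2\xi)<1$. If $\hat q<1$, then $M(\hat q+\delta)>1$. Hence $|q^*-\hat q|\le\delta$. ∎

## V. Limits to Predicting Derivative Matching for D-GLDPC Codes

Fix rationals $0<\varepsilon<q_0<1$. All implied constants in this section may depend on them.

**Definition 1.** Consider an ensemble with $q_s=q_0$ and $R\ge1-q_0-\varepsilon$. It is *matched* if $q^*=q_0$. It is *blocked* if $q^*\le\varepsilon$ and, for every $q\ge\varepsilon$, density evolution leaves at least a fraction $1-\varepsilon$ of the erased code bits unrecovered.

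Both constructions add a few very long VNs to a near-capacity ensemble. These nodes create a bottleneck near $x=1/2$ whose width hardly depends on $q$. A small change at the CNs then closes it for all $q\ge\varepsilon$ at once.

### A. A Common Framework

Fix an integer $J\ge2$ with $q_0(J+1)/(J-1)<q_0+\varepsilon$, and let $\bar x=1-(1-q_0)/3$. An SPC code of length $m+1$ has erasure function $g_0(x)=1-(1-x)^m$, with inverse

$$\psi(y)=1-(1-y)^{1/m}=\sum_{j\ge1}\psi_jy^j,\qquad \psi_j=\frac1{mj}\prod_{i=1}^{j-1}\Big(1-\frac1{mi}\Big).$$

We let $m\to\infty$, so that $m\psi_j\to1/j$ for each fixed $j$. Put

$$a_1=\frac1{q_0C},\qquad a_j=\Big(1-\frac1J\Big)\frac{\psi_j}{q_0}\quad(2\le j\le J),\qquad a(y)=\sum_{j=1}^Ja_jy^j .$$

The ensembles will satisfy three conditions.

- **(F1)** A fraction $1-\omega$ of the edges go to SPC CNs of length $m+1$. The other CNs have length at most $n_0$, where $n_0\ge m$ and $\omega n_0^2\to0$.
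- **(F2)** For each $j\le J$ there are $a_j/(j+1)$ code bits per edge, called *payload bits*, whose generator rows have weight $j+1$. The rows with $j=1$ are the only weight-2 VN words. There are $o(1/m)$ other code bits per edge.
- **(F3)** At least a third of the edges go to repetition VNs of length $L=3+\lceil(1-\bar x)^{-2m}\rceil$.

**Lemma 2.** *Under (F1)–(F3), the following hold for large $m$.*

a) *$q_s=q_0$ and $R\ge1-q_0-\varepsilon$.*

b) *$q_0\,a(g(x))\le x-g(x)^2/(4Jm)$ for all $x\in[0,1]$.*

c) *$g(x)^{L-3}\le\exp(-3^m/2)$ for $x\le\bar x$.*

d) *If $F(x,q_0)<x$ on $(0,\bar x]$, the ensemble is matched.*

e) *If $F(x_1,\varepsilon)\ge x_1$ for some $x_1\ge1/2$, the ensemble is blocked.*

*Proof.* Write $g=(1-\omega)g_0+\omega g_1$ and $\nu=\omega n_0^2$. Then $|C/m-1|\le\nu$.

a) By (F2), $P(q)=a_1q$, so $q_s=q_0$. There are at most $1/(m+1)+\omega=(1+o(1))/m$ parity equations per edge. The number of payload bits per edge is at least

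$$\frac{1-1/J-o(1)}{q_0m}\sum_{j=1}^J\frac1{j(j+1)}=\frac{1-o(1)}{q_0m}\cdot\frac{J-1}{J+1}.$$

The rate bound follows from the choice of $J$.

b) Let $y=g_0(x)$. Then $x\le y$ and $x\le y/m+y^2$. By (2), $g_1(x)\le g_1'(0)\,y/m+2n_0^2y^2$, and therefore

$$g(x)\le Cy/m+2\nu y^2\le(1+3\nu)y.$$

It follows that

$$q_0a(g(x))\le\frac ym+\frac{2\nu y^2}C+\Big(1-\frac1J\Big)(1+3\nu)^J\sum_{j=2}^J\psi_jy^j\le\psi(y)-\frac{1-o(1)}{2Jm}\,y^2 .$$

Since $\psi(y)=x$ and $y\ge g(x)/(1+3\nu)$, the claim follows.

c) Here $1-g(x)\ge(1-\bar x)^m/2$, and $1-\bar x\le1/3$.

d) By (F3), $F(x,q_0)\le\bar x$ for all $x$. Thus $F(x,q_0)<x$ on $(0,1]$, and $q_0\le q^*\le q_s=q_0$.

e) For $q\ge\varepsilon$, the iterates never fall below $x_1$, so $q^*\le\varepsilon$. An erased payload bit remains erased if all messages on the support of its row are erased. This has probability at least $g(1/2)^{J+1}=1-o(1)$. By (F2), the payload bits are a fraction $1-o(1)$ of all code bits. ∎

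### B. Generalized Variable Nodes with Minimum Distance at Least 3

**Theorem 3.** *For all rationals $0<\varepsilon<q_0<1$, there is a matched restricted D-GLDPC ensemble which becomes blocked when one CN code is replaced by another with the same length and weight enumerator. The VNs, their generator matrices and all edge fractions are unchanged.*

*Proof.* Take $S_1,S_2$ from Example 1, let $\beta=1/12$, and define

$$\phi_i(x)=x\exp\big(\beta(1-g_{S_i}(x))\big).$$

By (2), $(\ln\phi_i)'=1/x-\beta g_{S_i}'\ge0$. Moreover $\phi_2(1/2)<\phi_1(1/2)<0.55$. Choose $\zeta\in(0,1/4)$ and a rational $\alpha$ with

$$\phi_2(1/2+\zeta)<\alpha<\phi_1(1/2-\zeta).$$

Let $D=2^m$. On the check side, a fraction $\omega=\beta/D$ of the edges go to $S_i$, and the rest to SPC codes of length $m+1$. In both cases $C=(1-\omega)m$.

On the variable side, a fraction $a_j$ of the edges go to repetition codes of length $j+1$, for $j\le J$. A fraction $\alpha$ go to a generalized VN with $m$ information bits, which outputs each of these bits $m$ times and their sum $D$ times. Its minimum distance is at least $m$. The remaining fraction $1-\alpha-O(1/m)$ go to repetition codes of length $L$. Conditions (F1)–(F3) hold with $n_0=m$.

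The erasure function $f_*$ of the generalized VN satisfies

$$\frac D{D+m^2}\,y^{D+m^2-1}\big(1-(1-q)^m\big)\le f_*(y,q)\le y^{D-1}+\frac{m^2}D\,y^2.\tag{5}$$

The upper bound holds because any received copy of a bit resolves it. The lower bound holds because the sum is unresolved when all other messages and at least one information bit are erased.

First use $S_1$. For $0<x\le1/2-\zeta$ we have $D(1-g(x))\ge(1+2\zeta)^m/2$, so $g(x)^{D-3}=o(1/m)$. By (5) and Lemma 2 b), c),

$$F(x,q_0)\le x-\Big(\frac1{4Jm}-o(1/m)\Big)g(x)^2<x .$$

For $1/2-\zeta\le x\le\bar x$ we have $D(1-g(x))\ge\beta(1-g_{S_1}(x))$, and the repetition VNs contribute $o(1)$. Uniformly on this interval,

$$F(x,q_0)\le\frac{\alpha x}{\phi_1(x)}+o(1)\le\frac{\alpha x}{\phi_1(1/2-\zeta)}+o(1)<x .$$

By Lemma 2 d), the ensemble is matched.

Now use $S_2$, and let $x_1=1/2+\zeta$. Then $D(1-g(x_1))\to\beta(1-g_{S_2}(x_1))$. By (5),

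$$F(x_1,\varepsilon)\ge\frac{\alpha x_1}{\phi_2(x_1)}-o(1)>x_1 .$$

By Lemma 2 e), the ensemble is blocked. ∎

Consider any upper bound on $q^*$ that depends only on the edge fractions, the component lengths and the (input-output) weight enumerators. On the blocked ensemble it must be at least $q_0$. It is thus no better than (1), although the true threshold is at most $\varepsilon$.

### C. Generalized Variable Nodes with Minimum Distance 2

To defeat the sampling algorithm of Theorem 2, the dependence on $q$ at the bottleneck must be exponentially weak. The payload bits must therefore be hidden as well.

For a large integer $s$, let

$$m=\lceil10\log_2s\rceil,\qquad y_0=g_0(1/2)=1-2^{-m},\qquad \mu=\lceil6\log_2s\rceil,\qquad N=2^\mu-1 .$$

The BCH code of length $N$ and designed distance $2s+1$ has a parity-check matrix $[\mathbf H\,|\,\mathbf I_\kappa]$ with $\kappa\le s\mu$, in which any $2s$ columns are linearly independent [15]. Let $k=N-\kappa$, and fix $\kappa$ disjoint blocks of $s^2$ indices in $\{1,\dots,k\}$.

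For $u\in\mathbb F_2^k$, let $w\in\mathbb F_2^\kappa$ list the parities of $u$ on the blocks, and put $v=u+w\mathbf H$. The $N$ entries of $(v,w)$ are called *symbols*. The map $u\mapsto(v,w)$ is injective, since $u=v+w\mathbf H$.

Call $v_i$ *plain* if $i$ lies in no block. In that case the $i$-th unit vector $u$ makes $v_i$ the only nonzero symbol. Only $\kappa(s^2+1)=O(s^3\log s)$ symbols are not plain.

A *masked VN* outputs each non-plain symbol $s$ times and each plain symbol at least twice. At most one symbol is output more than $s$ times.

**Lemma 3.** *Let a symbol be output $r$ times by a masked VN, and let $\pi(y,q)$ be the probability that a given copy is unresolved. For large $s$:*

a) *$\pi(y,q)\le y^{r-1}$.*

b) *If the symbol is plain, then $\pi(y,q)\le y^{r-1}(q+\kappa y^s)$.*

c) *If $y\ge y_0$ and $q\ge\varepsilon$, then $\pi(y,q)\ge(1-2^{-5s})\,y^{r-1}$.*

*Proof.* The other $r-1$ copies must be erased, which gives a). Condition on this event. A plain symbol $v_i$ is resolved when $u_i$ and a copy of each entry of $w$ are received, which gives b).

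For c), any sum of between 1 and $2s$ distinct symbols equals a nonempty sum of block parities plus at most $2s$ bits of $u$. It therefore involves at least $s^2-2s$ code bits.

At most $Ns\le2s^7$ edges carry symbols of multiplicity at most $s$, and each is received with probability at most $s^{-10}$. Except with probability $(2s^{-3})^{2s-1}$, at most $2s-2$ of these edges are received, so at most $2s-1$ other symbols are received in all. The given symbol is then resolved only if its sum with some subset of them involves no erased code bit. This has probability at most $2^{2s}(1-\varepsilon)^{s^2-2s}$. The two probabilities add up to less than $2^{-5s}$ for large $s$. ∎

The next lemma builds an ensemble which compares $g_S(1/2)$ with a given number.

**Lemma 4.** *Given a sufficiently large $s$ and a rational $\tau\in[0,1/2]$, an ensemble with one unspecified CN code $S$ can be constructed in time polynomial in $s$ and the bit length of $\tau$, with the following property. For every $S$ of length at most $s$ with $d_{\min}\ge3$, the ensemble is matched if $g_S(1/2)\le\tau-2^{-s}$, and blocked if $g_S(1/2)\ge\tau+2^{-s}$.*

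*Proof.* All estimates are uniform in $\tau$ and $S$.

*Check nodes.* Let $\eta=2^{-3s}$. Assign the edge fraction $\eta$ to $S$, the fraction $2^{m+1}(y_0-\tau)\eta$ to SPC codes of length $m+2$, and the rest to SPC codes of length $m+1$. Then (F1) holds with $n_0=s$, and $C$ does not depend on $S$. Furthermore $g=g_0+\eta e$, where

$$e(x)=g_S(x)-g_0(x)+2^{m+1}(y_0-\tau)\,x(1-x)^m .$$

Thus $e(1/2)=g_S(1/2)-\tau$, and $|e|,|e'|\le s^{O(1)}$ on $[0,1]$.

*Variable nodes.* For each $j\le J$, use the masked VN which outputs every plain symbol $j+1$ times. Choose its fraction so that these copies occupy a fraction $a_j$ of all edges. The non-plain symbols of these $J$ types occupy a fraction $b_0=O(s^{-2})$.

A *long VN of order $D$* is the masked VN which outputs one fixed plain symbol $D+1$ times and all other symbols $s$ times. If the copies of the fixed symbol occupy a fraction $\alpha$ of the edges, Lemma 3 a) bounds the contribution of this type to $f$ by $\alpha\ell_D(y)$, where

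$$\ell_D(y)=y^D+\frac{(N-1)s}{D+1}\,y^{s-1}.$$

Let $\Psi(y)=\psi(y)-a(y)-b_0y^{s-1}$. Since $\psi(y_0)=1/2$ and $\psi'(y_0)=2^m/(2m)$, we have

$$\Psi(y_0)=\tfrac12-o(1),\qquad \Psi'(y_0)/\Psi(y_0)=(1+o(1))\,2^m/m .$$

Uniformly for $2^{m-1}/m\le D\le2^{m+1}/m$, we also have $\ell_D(y_0)=1+o(1)$ and $\ell_D'(y_0)=(1+o(1))D$. Hence this range contains consecutive integers $D,D+1$ such that, at $y_0$,

$$\ell_D'/\ell_D\le\Psi'/\Psi<\ell_{D+1}'/\ell_{D+1}.$$

There are therefore rationals $\alpha_1,\alpha_2\ge0$ for which $\alpha_1\ell_D+\alpha_2\ell_{D+1}$ has the same value and derivative as $\Psi$ at $y_0$. Their sum is $1/2+o(1)$. Include long VNs of orders $D$ and $D+1$ with these values of $\alpha$.

Summed over all masked VNs, the bound of Lemma 3 a) is

$$\bar f(y)=a(y)+b\,y^{s-1}+\alpha_1y^D+\alpha_2y^{D+1},\qquad b=O(s^{-2}).$$

By construction, $\bar f$ is tangent to $\psi$ at $y_0$. Also $1/m\le a_1\le\bar f'\le D+1$ on $[0,1]$.

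Assign the remaining fraction $1-\bar f(1)=1/2+o(1)$ to repetition VNs of length $L$, so that (F3) holds. The payload bits are those corresponding to the plain symbols of the first $J$ types. Every other code bit has its own symbol occupying at least $s$ edges, so there are at most $1/s$ such bits per edge. A weight-2 word has a single nonzero symbol, which is output twice, so by injectivity it is a payload row with $j=1$. Thus (F2) holds.

All lengths are $s^{O(1)}$. The integer $D$ and all fractions can be computed exactly in polynomial time.

*A quadratic margin.* Choose constants $y_*<1$ and $J'$ with $\sum_{j\le J'}y_*^j/j>J/q_0+1$. We claim that $\Delta=\psi-\bar f$ satisfies

$$\Delta(y)\ge(y-y_0)^2/m\qquad(y_*\le y<1).\tag{6}$$

Write $\Delta(y)=\sum_jc_jy^j$ and $t_j=(D-j)(D+1-j)/(D(D+1))$. Then

$$\big(y^{-D}\Delta(y)\big)''=(y^{-D})''\sum_jt_jc_jy^j .$$

All $t_j$ are nonnegative, $t_D=t_{D+1}=0$, and $t_j\le1$ for $j\le D$. Moreover $t_j\to1$ for each fixed $j$, and $m(a(1)+b)\le J/q_0+o(1)$. For $y\ge y_*$ and large $s$, it follows that

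$$\sum_jt_jc_jy^j\ge\sum_{j\le J'}t_j\psi_jy_*^j-a(1)-b\ge\frac1m .$$

Integrate twice from $y_0$, where $\Delta$ and $\Delta'$ vanish, and put $z=y/y_0$. This gives

$$m\Delta(y)\ge1-(D+1)z^D+Dz^{D+1}=(1-z)^2\sum_{i=1}^Diz^{i-1}\ge(y-y_0)^2,$$

which proves (6).

*The matched case.* Suppose $e(1/2)\le-2^{-s}$. Let $0<x\le\bar x$ and $y=g_0(x)$.

If $y\le y_*$, then $g(x)\le(1+y_*)/2$. Lemma 3 a), b) give

$$F(x,q_0)\le q_0a(g(x))+(\kappa+1)g(x)^{s-1}.$$

The last term is $o(1/m)\,g(x)^2$, so $F(x,q_0)<x$ by Lemma 2 b).

If $y>y_*$, Lemma 2 c) gives $F(x,q_0)\le\bar f(g(x))+\exp(-s^{10}/2)$. There are two possibilities.

- Suppose $|y-y_0|\le2^{-4s/3}$. Convexity of $\psi$ gives $|x-1/2|\le2^m|y-y_0|$, so $e(x)\le-2^{-s-1}$. Then $g(x)\le y-2^{-4s-1}$, and (6) yields $\bar f(g(x))\le x-2^{-4s-1}/m$.
- Suppose $|y-y_0|>2^{-4s/3}$. Then (6) yields $\bar f(g(x))\le x-2^{-8s/3}/m+s^{O(1)}2^{-3s}$.

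In both cases $F(x,q_0)<x$ for large $s$, and Lemma 2 d) applies.

*The blocked case.* Suppose $e(1/2)\ge2^{-s}$. Then $g(1/2)\ge y_0+2^{-4s}$. By Lemma 3 c),

$$F(1/2,\varepsilon)\ge(1-2^{-5s})\,\bar f(g(1/2))\ge(1-2^{-5s})\Big(\frac12+\frac{2^{-4s}}m\Big)>\frac12,$$

and Lemma 2 e) applies. ∎

**Theorem 4.** *For fixed rationals $0<\varepsilon<q_0<1$, distinguishing matched from blocked D-GLDPC ensembles is #P-hard under polynomial-time Turing reductions. So is approximating the threshold of a D-GLDPC ensemble within any fixed additive error smaller than $1/2$.*

*Proof.* We use Valiant's theorem [16] that it is #P-complete to count the edge subsets of an undirected graph in which two given vertices are connected.

Suppose that matched and blocked ensembles can be distinguished. We first compute the polynomial $g_T$ for any code $T$ of length $n$ with $d_{\min}\ge2$. For $2\le r\le n+1$, the code $S=T^{(r)}$ has $d_{\min}\ge4$. The value $g_S(1/2)$ lies in $[0,1/2]$ and is a multiple of $1/Q$, where $Q=rn2^{rn-1}$.

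Apply Lemma 4 with $s=2rn$, increased to a constant if necessary, and with $\tau$ an odd multiple of $1/(2Q)$. Then $|g_S(1/2)-\tau|\ge2^{-s}$, so the ensemble is either matched or blocked. Binary search on $\tau$ finds $g_S(1/2)$ exactly. By (3) this gives $g_T(2^{-r})$, and these $n$ values determine $g_T$, whose degree is below $n$.

Let $h_T(x)$ be the mean dimension of the subcode supported on the erased positions. Erasing one more position raises this dimension by one exactly when that position is unresolved. Hence $h_T'=ng_T$ and $h_T(0)=0$, so $h_T$ is also known.

Now let $T$ be the cycle code of a loopless graph, with $h_T=0$ if the graph is a forest. Let $T^+$ be the cycle code after adding an edge between the two given vertices. Then

$$h_{T^+}(x)-h_T(x)=x\,\Pr(\text{the erased edges connect the two vertices}).$$

Evaluating at $x=1/2$ solves Valiant's problem.

For the second statement, choose $q_0-\varepsilon$ larger than twice the allowed error. An approximation of $q^*$ then distinguishes matched from blocked ensembles. ∎

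The constant $1/2$ is optimal, since the estimate $q^*\approx1/2$ always achieves it. Theorem 4 also limits upper bounds. Unless #P is computable in polynomial time, every polynomial-time computable upper bound on $q^*$ is at least $q_s=q_0$ on some ensemble with $q^*\le\varepsilon$. Otherwise, comparing the bound with $q_0$ would distinguish the two cases.

## VI. Conclusion

The three code classes arising in the stability condition differ in how far that condition can be sharpened. For GLDPC codes, the full weight enumerators give the threshold within a factor 2. Whether this factor is optimal remains open.

For restricted D-GLDPC codes, the enumerators cannot in general separate derivative matching near capacity from a nearly zero threshold, although sampling can. Once generalized VNs of minimum distance 2 are admitted, the separation is #P-hard, even when $P$ is linear and the stability bound has a closed form.

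## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] Y. Wang and M. Fossorier, "Doubly generalized LDPC codes," in *Proc. IEEE ISIT*, 2006.

[4] E. Paolini, M. Fossorier, and M. Chiani, "Generalized stability condition for generalized and doubly-generalized LDPC codes," arXiv:0704.3199, 2007.

[5] E. Paolini, M. Fossorier, and M. Chiani, "Doubly-generalized LDPC codes: Stability bound over the BEC," *IEEE Trans. Inf. Theory*, vol. 55, 2009; arXiv:0802.0823.

[6] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] E. Paolini, M. Fossorier, and M. Chiani, "Generalized and doubly generalized LDPC codes with random component codes for the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

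[8] E. Paolini, M. F. Flanagan, M. Chiani, and M. Fossorier, "Stability of iterative decoding of multi-edge type doubly-generalized LDPC codes over the BEC," arXiv:1112.3730, 2011.

[9] M. F. Flanagan, E. Paolini, M. Chiani, and M. Fossorier, "On the growth rate of the weight distribution of irregular doubly-generalized LDPC codes," arXiv:0903.1588, 2009.

[10] G. Grimmett, *The Random-Cluster Model*. Springer, 2006, Chs. 1 and 3.

[11] A. Samorodnitsky, "An upper bound on $\ell_q$ norms of noisy functions," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[12] M. A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," in *Proc. AAECC-13*, 1999.

[13] H. D. Pfister, I. Sason, and R. Urbanke, "Capacity-achieving ensembles for the binary erasure channel with bounded complexity," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

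[15] W. C. Huffman and V. Pless, *Fundamentals of Error-Correcting Codes*. Cambridge Univ. Press, 2003, Chs. 1 and 5.

[16] L. G. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, vol. 8, 1979.
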